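# Fair Incentives from a Shifted Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to place $k$ target skill levels for agents from $g\le k$ groups, where an agent moves up to the nearest target above it if that target is within a common distance $\Delta$. The main theorem of Ahmadi, Beyhaghi, Blum, and Naggita is that one placement can give every group a $1/(16g^3)$ fraction of the improvement it could obtain with all $k$ targets to itself. Most of their proof repairs interference between targets designed for different groups.

We give a short proof in which no repair is needed. All targets come from one grid of spacing $\Delta$, and a union bound shows that some shift of the grid suits every group. The proof gives the stronger factor $1/(16g^2)$ and a deterministic quadratic-time algorithm. A variant with independent shifts achieves $1/(64g)$. This is optimal up to the constant and settles the main open problem of their paper.

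## 1 Introduction

Consider a language school that can offer a limited number of certificates. Each student prepares for the first certificate above their current level, unless it is too far away to attempt. The students come from several programs, and the school would like each program to make a fair share of the progress it would make if the certificates were designed for it alone.

In the formulation of Ahmadi et al. [1], students are points on a line, certificates are targets, and a student can climb at most $\Delta$. The difficulty is that a target meant for one group can hurt another. Suppose one group sits at $0$ and another at $\Delta-1$. Their preferred targets are $\Delta$ and $2\Delta-1$, but when both are offered, the second group stops at $\Delta$ and each of its members gains only $1$.

This cannot happen if all targets belong to a grid $\theta+\Delta\mathbb Z$, because each agent has exactly one grid point within reach. The groups then need to agree only on the number $\theta$.

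**Main Results.** Let $\mathrm{OPT}_\ell^m$ be the largest total improvement that $m$ targets can give group $\ell$. For $k\ge g$, Theorems 3 and 4 of [1] construct at most $k$ targets that give every group at least $\mathrm{OPT}_\ell^k/(16g^3)$ and at least $\mathrm{OPT}_\ell^{\lceil k/g\rceil}/(16g^2)$. We obtain the following.

1. A short, self-contained proof of both guarantees, each improved by a factor of $g$, through a different and simpler deterministic algorithm. (Section 3)
2. A randomized variant that gives every group $\mathrm{OPT}_\ell^k/(64g)$. The best possible factor is therefore $\Theta(1/g)$ for both benchmarks. The first result does not depend on this one. (Section 4)

**Related work.** The closest work is [1], from which we take the model, the equal division of the budget among groups, and Example 1. Its proof solves a dynamic program for each group and thins each solution. It then re-optimizes every surviving target, and finally clusters and relocates the targets of all groups. The analysis depends on how agents must be distributed below an optimal target. Naggita's 2026 thesis [7, Sections 3.5 and 3.7.3] presents the same four steps and the same $\Omega(1/g^3)$ bound, and lists the gap to $1/g$ as open. We know of no other proof. Ours computes no optimal solution, uses no structural property of one, and never moves a selected target.

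Blum et al. [3] obtain a similar fairness guarantee for revealing role models, also by dividing a budget among groups. Their objective is monotone, so the interference above does not arise.

Our tools are classical. Averaging over the shifts of a grid is the shifting strategy of Hochbaum and Maass [4] and Baker [2]. Lemma 1 is the fact that twice the mean of arbitrarily dependent $p$-values is a $p$-value, due to Rüschendorf [6]; see also [5, 8]. We include its short proof. Section 4 uses stratified sampling, with one independent point per cell.

**Organization of the Paper.** Section 2 gives the model and the probabilistic lemma. Section 3 proves the main theorem. Section 4 states the tight bound, whose proof is in Appendix A.

## 2 Model and Preliminaries

The agents $1,\dots,n$ are partitioned into nonempty groups $G_1,\dots,G_g$. Agent $i$ starts at level $p_i\ge0$, and all agents have the same improvement capacity $\Delta>0$. A solution is a set $\mathcal T$ of at most $k$ targets. We allow real inputs. When $\Delta$ and the $p_i$ are integers, as in [1], our solutions consist of nonnegative integers.

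**Agents' behavior.** Agent $i$ moves to the smallest target $\tau\in\mathcal T\cap(p_i,p_i+\Delta]$ and improves by $\tau-p_i$. If there is no such target, its improvement is $0$.

**Groups and fairness notion.** The social welfare $\mathrm{SW}_\ell$ is the sum of the improvements in $G_\ell$, and $\mathrm{OPT}_\ell^m$ is its maximum over sets of at most $m$ targets. A solution is *simultaneously $\alpha$-approximately optimal* if $\mathrm{SW}_\ell\ge\alpha\,\mathrm{OPT}_\ell^k$ for every $\ell$.

### 2.1 A Basic Property of Random Improvements

If each agent is unlikely to improve by very little, the same holds for a set of agents, however their improvements are correlated.

**Lemma 1** ([6]). Let $L,y>0$. Let $d_1,\dots,d_a$ be nonnegative random variables with $\Pr[d_i\le x]\le x/L$ for all $x\ge0$. Then
$$\Pr\Big[\sum_i d_i<y\Big]<\frac{2y}{aL}.$$

*Proof.* Call the event $E$ and its probability $b$. We may assume $b>0$. Since $\Pr[E\text{ and }d_i>x]\ge b-x/L$,
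$$yb>\sum_i\mathbb E[d_i\mathbf 1_E]=\sum_i\int_0^\infty\Pr[E\text{ and }d_i>x]\,dx\ge a\int_0^{bL}\Big(b-\frac xL\Big)dx=\frac{aLb^2}{2}.\qquad\square$$

## 3 Simultaneous Approximate Optimality

In this section we prove the following strengthening of the main theorem of [1].

**Theorem 1.** Given $k\ge g$, Algorithm 1 outputs at most $k$ targets such that, for every group $\ell$,
$$\mathrm{SW}_\ell\ge\frac{\mathrm{OPT}_\ell^k}{16g^2}\qquad\text{and}\qquad \mathrm{SW}_\ell\ge\frac{\mathrm{OPT}_\ell^{\lceil k/g\rceil}}{16g}.$$
The algorithm is deterministic and uses $O(n^2)$ arithmetic operations, including floors.

The following example shows that no factor above $1/g$ is possible for either benchmark.

**Example 1** ([1, Example 1], rescaled). Let $\Delta=g$, and place one agent at each of $0,1,\dots,g-1$, each in its own group. A single target can give any one group improvement $g$. If the agent at $0$ improves at all, there is a target $\tau\in(0,g]$, and then the agent at $\lceil\tau\rceil-1$ improves by at most $1$.

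To describe the algorithm, put $q=\lfloor k/g\rfloor\ge1$, and call the intervals $[j\Delta,(j+1)\Delta)$, $j\in\mathbb Z$, *cells*. For any real $\theta$, the grid $\theta+\Delta\mathbb Z$ has exactly one point in $(p_i,p_i+\Delta]$. We call it the *grid point of agent $i$* and write it as $p_i+d_i(\theta)$.

> **Algorithm 1.**
>
> 1. **Choose the agents.** For each $\ell$, take $q$ cells containing the most members of $G_\ell$. Let $A_\ell$ be the members of $G_\ell$ in these cells.
> 2. **Choose the shift.** Find $\theta\in\{p_1,\dots,p_n\}$ such that
> $$\sum_{i\in A_\ell}d_i(\theta)\ge\frac{\Delta|A_\ell|}{2g}\quad\text{for every }\ell.\tag{1}$$
> 3. **Choose the targets.** For each $\ell$, rank the grid points of the agents in $A_\ell$ by their total contribution to the sum in (1). Keep the best $q$, or all of them if there are fewer. Output all kept points.

### 3.1 Step 1: Choose the agents

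**Lemma 2.** For every $m\ge q$, we have $\mathrm{OPT}_\ell^m\le(2m/q)\,\Delta|A_\ell|$.

*Proof.* The agents that can reach a target $\tau$ lie in $[\tau-\Delta,\tau)$, which meets at most two cells. So $m$ targets move agents from at most $2m$ cells. The $q$ fullest cells hold $|A_\ell|$ members of $G_\ell$, so any $2m\ge q$ cells hold at most $(2m/q)|A_\ell|$. Each of these agents improves by at most $\Delta$. $\square$

### 3.2 Step 2: Choose the shift

**Lemma 3.** Some $\theta\in\{p_1,\dots,p_n\}$ satisfies (1).

*Proof.* If $\theta$ is uniform in $[0,\Delta)$, then each $d_i(\theta)$ is uniform in $(0,\Delta]$. By Lemma 1, each group violates its inequality with probability less than $1/g$. Hence some real $\theta$ satisfies (1).

Now increase $\theta$ by $s=\min_i(\Delta-d_i(\theta))\ge0$. Every $d_i$ increases by $s$, so (1) still holds. Some agent $j$ now has $d_j=\Delta$, so the grid is $p_j+\Delta\mathbb Z$. $\square$

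### 3.3 Step 3: Choose the targets

**Lemma 4.** The output satisfies $\mathrm{SW}_\ell\ge\Delta|A_\ell|/(4g)$ for every $\ell$.

*Proof.* The agents of one cell have at most two distinct grid points, so those of $A_\ell$ have at most $2q$. The points kept for group $\ell$ therefore carry at least half of the sum in (1). An agent whose grid point is kept moves to it, since no other point of the grid is within its reach. $\square$

### 3.4 Putting everything together

*Proof of Theorem 1.* The output has at most $gq\le k$ targets. By Lemmas 2 and 4,
$$\mathrm{SW}_\ell\ge\frac{q}{8gm}\,\mathrm{OPT}_\ell^m\qquad\text{for every }m\ge q.$$
Taking $m=k\le2gq$ gives the first guarantee, and taking $m=\lceil k/g\rceil\le2q$ gives the second.

Steps 1 and 3 only sort and sum over occupied cells and their grid points. Step 2 tests $n$ shifts with $O(n)$ operations each. Finally, every target lies in $p_j+\Delta\mathbb Z$ and above some agent, so integer inputs give positive integer targets. $\square$

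## 4 Extensions and Open Problems

### 4.1 Extension: Closing the approximation gap

Section 7.3 of [1] asks for the optimal order of approximation for each of the two benchmarks. Theorem 1 and Example 1 show that it is $\Theta(1/g)$ for $\mathrm{OPT}_\ell^{\lceil k/g\rceil}$. The answer is the same for $\mathrm{OPT}_\ell^k$.

**Theorem 2.** Given $k\ge g$, there is a solution with at most $k$ targets such that $\mathrm{SW}_\ell\ge\mathrm{OPT}_\ell^k/(64g)$ for every $\ell$. A randomized algorithm finds one in $O(gn\log n)$ expected operations, counting a uniform random draw as one operation.

*Proof.* See Appendix A. $\square$

Algorithm 1 loses one factor of $g$ by dividing the budget and another by sharing the shift. However, a group suffers the first loss only when its agents are spread over many cells. If we shift the grid points independently, such a group has many independent chances to do well, and it can spend its budget on the best one.

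### 4.2 Open Problem: The optimal constant

The best factor that can be guaranteed for all instances with $g$ groups and $k\ge g$ lies between $1/(64g)$ and $1/g$. We have not tried to optimize the constant, and we leave its value open.

## A Missing Proofs of Section 4

*Proof of Theorem 2.* Let $q=\lfloor k/g\rfloor$ and $L=\Delta/2$. Call $H_j=[jL,(j+1)L)$, $j\in\mathbb Z$, a *half-cell*.

**Candidate targets.** Choose a uniform point $t_j\in H_j$ independently for each $j$, and suppose for now that all these points are offered. An agent $i$ in $H_j$ moves to $t_j$ if $t_j>p_i$. Otherwise it moves to $t_{j+1}$, which is always within reach. Its improvement $d_i$ therefore depends only on $t_j$ and $t_{j+1}$. Moreover, for $x\ge0$,
$$\Pr[d_i\le x]\le\sum_{r\in\mathbb Z}\Pr\big[t_r\in(p_i,p_i+x]\big]=x/L.\tag{2}$$

**Bundles.** Fix a group $\ell$. Among the half-cells that contain members of $G_\ell$, take the $3k$ containing the most, or all of them if there are fewer. Let $N$ be the number of members of $G_\ell$ they contain. An interval $[\tau-\Delta,\tau)$ meets at most three half-cells, so
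$$\mathrm{OPT}_\ell^k\le\Delta N.\tag{3}$$

Separate the chosen half-cells by the parity of their index. Divide each parity class into as few *bundles* of at most $q$ half-cells as possible. Since $k\le gq+g-1\le(2g-1)q$, there are at most $3k/q+2\le6g$ bundles.

For a bundle $B$, let $n_B$ be the number of members of $G_\ell$ in it, and let $X_B$ be their total improvement. Say that $B$ *fails* if $X_B<\Delta N/(32g)$. Put $w_B=8g\,n_B/N$. By (2) and Lemma 1,
$$\Pr[B\text{ fails}]\le\frac1{\max\{1,w_B\}}.$$

**Some bundle succeeds.** The $w_B$ sum to $8g$, so $\sum_B(w_B-1)\ge2g$. Hence the bundles of one parity form a family $\mathcal B$ with $\sum_{B\in\mathcal B}(w_B-1)\ge g$.

The pairs $\{j,j+1\}$ are disjoint for distinct indices $j$ of the same parity, so the variables $X_B$, $B\in\mathcal B$, are independent. Using $\prod(1+z_B)\ge1+\sum z_B$ for $z_B\ge0$, we get
$$\Pr[\text{all bundles of group }\ell\text{ fail}]\le\prod_{B\in\mathcal B}\frac1{\max\{1,w_B\}}\le\frac1{1+\sum_{B\in\mathcal B}\max\{0,w_B-1\}}\le\frac1{g+1}.$$
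By a union bound, with probability at least $1/(g+1)$ every group has a bundle that does not fail. Fix such an outcome, and one such bundle for each group.

**Meeting the budget.** The members of $G_\ell$ in its bundle $B$ move to at most $2q$ candidates. Keep the $q$ of these that contribute most to $X_B$, or all of them if there are fewer. Over all groups, this keeps at most $gq\le k$ targets. Deleting the remaining candidates does not affect an agent whose destination is kept. Thus, by (3),
$$\mathrm{SW}_\ell\ge\frac{X_B}{2}\ge\frac{\Delta N}{64g}\ge\frac{\mathrm{OPT}_\ell^k}{64g}.$$

**Integrality and running time.** For integer inputs, round every kept target up. We have $p_i<\tau\le p_i+\Delta$ if and only if $p_i<\lceil\tau\rceil\le p_i+\Delta$. Each moving agent therefore goes to the ceiling of its previous destination, and no improvement decreases.

The algorithm draws only the at most $2n$ candidates on which some $d_i$ depends, and repeats until every group has a bundle that does not fail. Each trial takes $O(n\log n)$ operations, and the expected number of trials is at most $g+1$. $\square$
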